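\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace,titlesec}
\usepackage[round]{natbib}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bfseries\Large\centering}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\pr}{\mathbb P}
\newcommand{\EN}{\mathbb E_N}
\newcommand{\eps}{\epsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\htn}{\hat\tau_{\textup{unadj}}}
\newcommand{\htr}{\hat\tau_{\textup{reg}}}
\newcommand{\htp}{\hat\tau_{\textup{ps}}}
\newcommand{\vn}{v_{\textup{unadj}}}
\newcommand{\vr}{v_{\textup{reg}}}
\newcommand{\vp}{v_{\textup{ps}}}
\newcommand{\sub}{{\textup{sub}}}
\newcommand{\mim}{{\textup{mim}}}
\newcommand{\va}{\operatorname{var}_{\textup{a}}}
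\newcommand{\cov}{\operatorname{cov}}
\newcommand{\CC}{\mathcal C}
\allowdisplaybreaks

\begin{document}
\onehalfspacing

\title{How much can regression adjustment hurt in randomized experiments with missing outcomes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When missing outcomes in a randomized experiment are handled by inverse probability weighting, regression adjustment can be less precise than no adjustment. We determine the largest possible loss. Suppose that no unit has probability greater than $\delta$ of a missing outcome. We find the exact worst-case ratio of asymptotic variances for every $\delta$, over all distributions of covariates and outcomes. The answer depends on the regressors in the logistic missingness model. For small $\delta$, the worst relative loss is about $\delta/3$ if they are arbitrary, $\delta^2/4$ if they include the covariates, and $\delta^2/\sqrt{27}$ if they also include treatment and its interactions with the covariates. In the last case it falls to $\delta^4/27$ under a constant treatment effect. Thus, with an interacted missingness model, regression adjustment costs less than $1\%$ in variance at $\delta=0.2$ and less than $10\%$ at $\delta=0.5$. Propensity score weighting never loses to the unadjusted estimator, but it can lose to regression adjustment by an unbounded factor. For interacted missingness models we also find the worst case for a general link function, and show that it is zero only for the exponential link. For a fixed missingness mechanism, regression adjustment is harmless for all outcomes if and only if it is asymptotically equivalent to propensity score weighting.
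\end{abstract}

\section{Regression adjustment with missing outcomes: a review and open questions}\label{sec:review}

With complete data, adjustment by a regression with treatment--covariate interactions never increases the asymptotic variance of the estimated average treatment effect \citep{tsiatis,lin}. Missing outcomes void this guarantee. Consider $N$ independent and identically distributed units, and omit the unit index when describing a generic one. A unit has covariates $x\in\mathbb R^J$, potential outcomes $Y(1)$ and $Y(0)$, and a treatment indicator $Z$ with $\pr(Z=1)=e\in(0,1)$. We always observe $(x,Z)$, and observe $Y=Y(Z)$ if the response indicator $R$ equals one. The target is $\tau=E\{Y(1)-Y(0)\}$.

Let $\hat p$ estimate the response probability $p=\pr(R=1\mid x,Z)$, and let $\hat e$ be the fitted value from the logistic regression of $Z$ on $(1,x)$ over all units. \citet{zdl} studied the three estimators in Table \ref{tb:est}. Denote their asymptotic variances by $\vn$, $\vr$ and $\vp$. Under a correct logistic model for $p$, they proved that $\vp\le\vn$ always, whereas $\vr$ can exceed $\vn$. They therefore recommended regression adjustment when a linear outcome model or missingness completely at random is plausible, and propensity score weighting in all other cases. The second choice gives up the double robustness of $\htr$ \citep{robins07}.

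\begin{table}[h]
\centering
\caption{\label{tb:est}Each estimator is the coefficient of $Z$ in a weighted least squares fit to the units with $R=1$. The mean $\bar x$ is over all $N$ units.}
\begin{tabular}{l|c|c}\hline
 & Regressors & Weight\\\hline
$\htn$ & $1,\ Z$ & $\hat p^{-1}$\\
$\htr$ & $1,\ Z,\ x-\bar x,\ Z(x-\bar x)$ & $\hat p^{-1}$\\
$\htp$ & $1,\ Z$ & $\hat p^{-1}\{Z/\hat e+(1-Z)/(1-\hat e)\}$\\\hline
\end{tabular}
\end{table}

The missing data literature has long recognized that a wrong outcome model can make an augmented estimator less efficient than plain weighting. The usual response is to change the estimator so that this cannot happen \citep{tan06,tan10,rubin,cao,rotnitzky}. For the standard doubly robust estimator, \citet{guo} derived variance formulas under misspecification, and \citet{yang} documented its deterioration as overlap worsens. In linear models, the Kantorovich inequality gives the worst-case inefficiency of ordinary relative to generalized least squares \citep{watson,bloomfield}. That theory treats the weights as known, whereas estimating them turns out to determine the order of the loss here. The only general bound that we know for our problem is the elementary $\vr/\vn\le1/\inf p$, which allows a loss of $25\%$ when all response probabilities are at least $0.8$.

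Choosing between $\htr$ and $\htp$ requires knowing what is at stake. We ask three questions. (i) How large can $\vr/\vn$ be? (ii) How far apart can $\htr$ and $\htp$ be? (iii) Is the loss caused by missingness itself, or by the logistic model used to describe it? Section \ref{sec:logit} answers the first two with exact constants; in particular, the $25\%$ above becomes $0.97\%$ under the default missingness model of \citet{zdl}. Section \ref{sec:general} answers the third. All proofs are in the Supplementary Material.

\section{Worst-case efficiency under the logistic missingness model}\label{sec:logit}

\subsection{A decomposition of the asymptotic variances}

Fix $\eps\in(0,1)$, and write $\delta=1-\eps$ and $k=\delta/\eps$. We set up the notation for a general inverse link $F$: a twice continuously differentiable map of an open interval onto $(0,1)$, with $F'>0$ and with $F'^2/\{F(1-F)\}$ bounded on $\{F\ge\eps\}$. The logistic, probit and complementary log-log models qualify, as does the exponential model $F(\eta)=1-\exp(-\eta)$, $\eta>0$.

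\begin{assumption}\label{as}
(i) $Z\indep\{Y(1),Y(0),x\}$ and $R\indep\{Y(1),Y(0)\}\mid(x,Z)$.
(ii) $p=F(\eta)$ with $\eta=U^\T\beta^*$ for a known vector $U=U(x,Z)$, and $\hat p$ is the maximum likelihood fit of this model.
(iii) $p\ge\eps$ almost surely.
\end{assumption}

Throughout, $x$, $U$ and $Y(z)$ have finite second moments, $\cov(x)$ and $E(UU^\T)$ are nonsingular, and the usual regularity conditions for m-estimation hold \citep{newey}. We say that $U$ \emph{contains} a vector if each entry of that vector is a linear combination of the entries of $U$. The missingness model is \emph{interacted} if $U$ contains $(1,x,Z,Zx)$, as does the default in Algorithm 1 of \citet{zdl}.

Let $\|f\|^2=E(f^2)$. For $z=0,1$, let $\gamma_z$ be the population least squares slope of $Y(z)$ on $x$, and put $m_z=\{x-E(x)\}^\T\gamma_z$ and $r_z=Y(z)-E\{Y(z)\}-m_z$. Define
\[
A=\frac{Zr_1}{e}-\frac{(1-Z)r_0}{1-e},\qquad H=m_1-m_0,\qquad G=(Z-e)\left(\frac{m_1}{e}+\frac{m_0}{1-e}\right),
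\]
\[
L=H+G=\frac{Zm_1}{e}-\frac{(1-Z)m_0}{1-e},\qquad W=A+L .
\]
The variables $A,H,G$ are mutually orthogonal. Write $a,h,g,l$ for the norms of $A,H,G,L$, so that $l^2=h^2+g^2$. With complete data, the unadjusted estimator has asymptotic variance $a^2+l^2$. The covariates explain $l^2$ of it, and adjustment removes $g^2$. If the slopes are equal, $\gamma_1=\gamma_0$, then $h=0$ and $g=l$. This holds, for example, under a constant treatment effect.

Missingness enters through the odds of nonresponse $\omega=(1-F)/F$ and the hazard $\lambda=F'/(1-F)$, both evaluated at $\eta$. For the logistic model, $\lambda=p$. Define
\[
D(f)=\min_b E\{\omega\,(f-\lambda U^\T b)^2\},
\]
and let $\va$ denote the variance of the limiting distribution at the $\sqrt N$ scale.

\begin{proposition}\label{prop:var}
Under Assumption \ref{as}, the three estimators are consistent and asymptotically normal, with
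\[
\vn=a^2+l^2+D(W),\qquad \vp=a^2+h^2+D(W),\qquad \vr=a^2+h^2+D(A),
\]
and $\va(\htp-\htr)=D(L)$.
\end{proposition}

For the logistic model, the three variances restate Theorem S1 of \citet{zdl} in the projection form of \citet{robins94}. The identity $\vp=\vn-g^2$ holds for every link, in line with a conjecture of \citet{zdl}. Regression adjustment can hurt because removing the fitted values $L$ from $W$ may increase $D$.

\subsection{Regression adjustment versus unadjusted analysis}

For $s,t\ge0$, let
\[
\Phi(s,t)=\left\{1+\frac t2-\left(\frac{t^2}{4}+\frac{st}{1+s}\right)^{1/2}\right\}^{-1},\qquad
\Phi_0(s,t)=1+\frac{st}{1+s+t},\qquad
T(s)=\frac{\delta s(k-s)}{4+\delta s}.
\]
Define four constants that depend only on $\eps$:
\[
K_1=\frac{1+4\eps+\sqrt{1+8\eps}}{8\eps},\qquad K_2=\frac{(1+\eps)^2}{4\eps},
\]
\[
K_3=\max_{0\le s\le k}\Phi\{s,T(s)\},\qquad K_4=\max_{0\le s\le k}\Phi_0\{s,T(s)\}.
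\]
Suprema of variance ratios below are taken with $e$, $\eps$ and $F$ fixed. They range over all dimensions $J$, all distributions of $\{x,Y(1),Y(0)\}$, and all $(U,\beta^*)$ in the stated class, subject to Assumption \ref{as} and a positive denominator.

\begin{theorem}\label{thm:main}
Let $F$ be logistic. For all $e,\eps\in(0,1)$, the supremum of $\vr/\vn$ is as follows.
\begin{center}
\begin{tabular}{l|c|c}\hline
Missingness model & Any outcomes & Outcomes with $\gamma_1=\gamma_0$\\\hline
$U$ arbitrary & $K_1$ & $K_2$\\
$U$ contains $(1,x)$ & $K_2$ & $K_2$\\
$U$ contains $(1,x,Z,Zx)$ & $K_3$ & $K_4$\\\hline
\end{tabular}
\end{center}
The values in the last row are attained with $J=2$ and $U=(1,x,Z,Zx)$. As $\delta\to0$,
\[
K_1=1+\frac\delta3+O(\delta^2),\quad K_2=1+\frac{\delta^2}4+O(\delta^3),\quad
K_3=1+\frac{\delta^2}{\sqrt{27}}+O(\delta^3),\quad K_4=1+\frac{\delta^4}{27}+O(\delta^5).
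\]
\end{theorem}

Theorem \ref{thm:main} has two implications. First, with an interacted missingness model and moderate nonresponse, the complete-data guarantee nearly survives. No nonlinearity, heteroskedasticity or imbalance in allocation can produce a loss of more than second order in $\delta$, or fourth order under a constant effect. Second, the protection comes from the missingness model. If a covariate is adjusted for but left out of that model, the loss can be of first order, even when the covariate has no effect on response.

The constant $K_2$ is the Kantorovich constant. Its appearance in the top right cell is essentially the classical least squares bound. The second row shows that the same bound holds under arbitrary effect heterogeneity once $U$ contains $(1,x)$, although it fails without that condition. The last row goes below the classical bound.

\subsection{Regression adjustment versus propensity score weighting}

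Theorem \ref{thm:ps} below measures the failure of the complete-data equivalence between the two adjustments.

\begin{theorem}\label{thm:ps}
Let $F$ be logistic, and let Assumption \ref{as} hold with an interacted missingness model.
\begin{enumerate}
\item[(i)] $\va(\htp-\htr)\le l^2(1-\sqrt\eps)^4/(\eps\delta)$, and equality is attainable with $l>0$.
\item[(ii)] $\vr\le\vp+2al\,\delta^2/(27\eps^3)^{1/2}$. In particular, if $\gamma_1=\gamma_0$ and $l^2\ge4\delta^4a^2/(27\eps^3)$, then $\vr\le\vn$.
\item[(iii)] $\sup\vr/\vp=1/\eps$ and $\sup\vp/\vr=\infty$.
\end{enumerate}
\end{theorem}

The constant in (i) is about $\delta^3/16$ for small $\delta$. Part (ii) gives a sufficient condition for no harm that assumes neither linearity nor missingness completely at random. At $\eps=0.8$ with equal slopes, it is enough for the covariates to explain $0.05\%$ of the variance $a^2+l^2$. Part (iii) shows that the two risks are asymmetric. Regression adjustment is always within a factor $1/\eps$ of the best of the three estimators, and propensity score weighting has no such bound. The examples behind both extremes have covariates that predict the outcome almost perfectly.

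\subsection{Adding partially observed covariates}

The missingness indicator method \citep{zd} forms a fully observed vector $x^\mim$ from the complete covariates, the zero-imputed incomplete covariates and their missingness indicators. If these are jointly independent of $Z$ together with the potential outcomes, and the rest of Assumption \ref{as} holds for $x=x^\mim$, then our results apply to $x^\mim$. \citet{zdl} showed that propensity score weighting with $x^\mim$ is at least as efficient as with any subvector. Proposition \ref{prop:sub} is the counterpart for regression adjustment.

\begin{proposition}\label{prop:sub}
In the setting of Theorem \ref{thm:main}, let $\vr^\sub$ be the asymptotic variance of $\htr$ when the outcome regression uses only a subvector of $x$ and $\hat p$ is unchanged. Then $\vr\le K\vr^\sub$, where $K$ is the applicable entry in the table of Theorem \ref{thm:main}.
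\end{proposition}

\section{Worst-case efficiency under general missingness models}\label{sec:general}

\subsection{The role of the link function}

For a probability measure $\nu$ on $\{\eta:F(\eta)\ge\eps\}$, define
\begin{equation}\label{eq:st}
s(\nu)=\frac{(\int\omega\lambda\,d\nu)^2}{\int\omega\lambda^2\,d\nu},\qquad
t(\nu)=\int\omega\,d\nu-s(\nu)=\min_{c\in\mathbb R}\int\omega(1-c\lambda)^2\,d\nu .
\end{equation}
Let $\CC$ be the set of all pairs $(s(\nu),t(\nu))$. This planar set depends only on $F$ and $\eps$, and it determines the worst case.

\begin{theorem}\label{thm:link}
Over interacted missingness models with inverse link $F$,
\[
\sup\frac{\vr}{\vn}=\sup_{(s,t)\in\CC}\Phi(s,t),\qquad
\sup_{\gamma_1=\gamma_0}\frac{\vr}{\vn}=\sup_{(s,t)\in\CC}\Phi_0(s,t).
\]
Moreover, exactly one of the following holds.
\begin{enumerate}
\item[(i)] The hazard $\lambda$ is constant on $\{F\ge\eps\}$, so that $F$ is exponential there up to location and scale. Then $\htr$ and $\htp$ are always asymptotically equivalent, and both suprema equal one.
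\item[(ii)] Both suprema exceed one, $\sup\vr/\vp=1/\eps$, and $\sup\vp/\vr=\infty$.
\end{enumerate}
\end{theorem}

Missingness alone therefore does not break the equivalence. Under an interacted exponential model the equivalence holds however strongly response depends on $x$. The likelihood equations then read $\sum_i(R_i/\hat p_i-1)U_i=0$. These are the balancing equations of \citet{graham}, which are known to make weighting and linear regression adjustment agree \citep{sloczynski}. Theorem \ref{thm:link} shows that under maximum likelihood no other link preserves even the weaker no-harm property.

\subsection{A fixed missingness mechanism}

Now fix the distribution of $(x,Z,R)$ and the missingness model, and let only the outcomes vary. Define
\[
t_*=\max_{(\gamma_1,\gamma_0)\ne0}D(L)/\|L\|^2 .
\]
This is a generalized eigenvalue of two $2J\times2J$ matrices. It involves no outcome values, so it can be estimated before they are examined.

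\begin{theorem}\label{thm:fixed}
Let Assumption \ref{as} hold with an interacted missingness model. For every outcome distribution,
\[
\vr\le\tfrac14\left(\sqrt{t_*}+\sqrt{t_*+4}\right)^2\vn .
\]
The following are equivalent: (a) $\vr\le\vn$ for every outcome distribution; (b) $\htr$ and $\htp$ are asymptotically equivalent for every outcome distribution; (c) $t_*=0$. If $F$ is logistic, $U=(1,x,Z,Zx)$ and $x$ has a Lebesgue density, then these statements hold if and only if $p$ depends on $Z$ alone.
\end{theorem}

Hence the complete-data properties of no harm and of equivalence to propensity score weighting hold or fail together.

\section{Numerical values and an example}\label{sec:num}

Table \ref{tb:num} evaluates the constants in Theorem \ref{thm:main}. With an interacted missingness model, a large asymptotic loss requires some units that are unlikely to respond. This agrees with the simulation by which \citet{zdl} illustrated the loss, in which the response probabilities go below $10^{-8}$.

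\begin{table}[h]
\centering
\caption{\label{tb:num}Largest percentage increase in asymptotic variance from regression adjustment, $100(K-1)$, when all response probabilities are at least $\eps$.}
\begin{tabular}{l|ccccc}\hline
$\eps$ & 0.9 & 0.8 & 0.7 & 0.5 & 0.2\\\hline
Elementary bound $1/\eps$ & 11 & 25 & 43 & 100 & 400\\\hline
$K_1$: arbitrary $U$ & 3.7 & 8.1 & 14 & 31 & 113\\
$K_2$: $U$ contains $(1,x)$ & 0.28 & 1.25 & 3.2 & 12.5 & 80\\
$K_3$: interacted & 0.21 & 0.97 & 2.5 & 9.8 & 66\\
$K_4$: interacted, equal slopes & 0.00047 & 0.0099 & 0.067 & 1.0 & 32\\\hline
\end{tabular}
\end{table}

A four-point population comes close to the worst case at $\eps=1/2$. Let $x_1\sim\textup{Bernoulli}(1/9)$, let $S$ be an independent symmetric sign, and set
\[
x_2=S(1-6x_1),\qquad \operatorname{logit}p=x_1\log4,\qquad Y(1)=-Y(0)=S(2+21x_1).
\]
Take $e=1/2$ and $U=(1,x,Z,Zx)$. Then $m_1=-m_0=-3x_2$, and
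\[
a^2=352/3,\qquad h^2=l^2=132,\qquad D(A)=256/3,\qquad D(W)=169/3.
\]
Thus $\vr/\vn=1004/917\approx1.095$, against $K_3\approx1.098$.

\section{Further discussion on the choice of estimator}\label{sec:disc}

The results support a wider use of regression adjustment than \citet{zdl} recommended. If the missingness model is interacted and no response probability is small, then $\htr$ risks little precision, avoids the unbounded regret of $\htp$, and retains double robustness. When some response probabilities are small, the bound of Theorem \ref{thm:fixed} may still be close to one. If it is not, there is a case for $\htp$ or for the modified estimators cited in Section \ref{sec:review}.

The results also cover the estimation of a single mean \citep{kang}. Drop $Z$, let $A$ and $L=H$ be the residual and the centered fitted value of the outcome, and set $G=0$. The same proofs show that, when the logistic response model contains $(1,x)$, the constant $K_3$ is the exact worst-case variance ratio of the weighted least squares doubly robust estimator to the normalized inverse probability weighted mean.

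All bounds concern first-order asymptotics with fixed $J$ and a correct missingness model. They do not account for the finite-sample cost of fitting many coefficients. Also, $\eps$ bounds the smallest response probability, which can be well below the overall response rate.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\bfseries\Large Supplementary Material\end{center}

Section \ref{sec:lem} contains four lemmas. Section \ref{sec:pf} proves Theorems \ref{thm:main}--\ref{thm:link}, starting from the general link. Section \ref{sec:rest} proves Propositions \ref{prop:var}--\ref{prop:sub} and Theorem \ref{thm:fixed}. The proof of Proposition \ref{prop:var} uses none of the other results.

For square-integrable $f$, let
\[
\Pi f=\lambda U^\T\{E(\omega\lambda^2UU^\T)\}^{-1}E(\omega\lambda Uf),
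\]
so that $D(f)=E\{\omega(f-\Pi f)^2\}$. Then $D$ is a quadratic form, $\sqrt D$ is a seminorm, and $D(f)\le k\|f\|^2$ because $0<\omega\le k$. Call $u$ a \emph{test variable} if $E(\omega u^2)=1$ and $E(\omega\lambda uU)=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
|E(\omega uf)|\le\sqrt{D(f)}\quad\text{for every test variable }u .
\end{equation}
If $D(f)>0$, the test variable $u_f=(f-\Pi f)/\sqrt{D(f)}$ satisfies $E(\omega u_ff)=\sqrt{D(f)}$.

The functions $\omega$ and $\omega\lambda^2=F'^2/\{F(1-F)\}$ are bounded on $\{F\ge\eps\}$, and hence so is $\omega\lambda$. For $\theta\in[0,1]$, let $\nu_\theta$ be the mixture that gives weight $1-\theta$ to $\nu$ and weight $\theta$ to the point $F^{-1}(\eps)$. The pair $(s(\nu_\theta),t(\nu_\theta))$ is continuous in $\theta$ and equals $(k,0)$ at $\theta=1$.

\section{Lemmas}\label{sec:lem}

\begin{lemma}\label{lem:alg}
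For $s,t\ge0$, with maxima over $(a,l)\in[0,\infty)^2\setminus\{0\}$,
\[
\max\frac{(1+s)a^2+l^2}{a^2+l^2+(a\sqrt s-l\sqrt t)^2}=\Phi(s,t),\qquad
\max\frac{(1+s)a^2}{a^2+l^2+(a\sqrt s-l\sqrt t)^2}=\Phi_0(s,t).
\]
Both functions are nondecreasing in each argument. They equal one if $st=0$ and exceed one otherwise.
\end{lemma}

\begin{proof}
Put $\sigma=s/(1+s)$ and $\alpha=a\sqrt{1+s}$. The denominator is $\alpha^2-2\sqrt{\sigma t}\,\alpha l+(1+t)l^2$. The smaller eigenvalue of this form is $1+t/2-(t^2/4+\sigma t)^{1/2}$, and it has a nonnegative eigenvector because the cross term is nonpositive. This gives $\Phi$. For fixed $\alpha$, the minimum over $l\ge0$ is $\alpha^2\{1-\sigma t/(1+t)\}$, which gives $\Phi_0$. Finally, $(t^2/4+\sigma t)^{1/2}-t/2$ and $\sigma t/(1+t)$ are nondecreasing in $\sigma$ and $t$, and vanish exactly when $\sigma t=0$.
\end{proof}

Lemma \ref{lem:red} reduces a problem with any number of covariates to a point of $\CC$. Lemma \ref{lem:att} shows that the reduction loses nothing.

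\begin{lemma}\label{lem:red}
Let $f_1,f_2$ be square integrable with $E(f_1f_2)=0$, and suppose that $U$ contains $f_2$. For every test variable $u$, there is $(s,t)\in\CC$ such that
\[
|E(\omega uf_1)|\le\sqrt s\,\|f_1\|,\qquad |E(\omega uf_2)|=\sqrt t\,\|f_2\|.
\]
\end{lemma}

\begin{proof}
Let $s_0=\{E(\omega uf_1)\}^2/\|f_1\|^2$ and $t_0=\{E(\omega uf_2)\}^2/\|f_2\|^2$, with $0/0=0$. Define the probability measure $\nu(B)=E\{\omega u^2\,1(\eta\in B)\}$. Bessel's inequality gives
\[
s_0+t_0\le\|\omega u\|^2=\int\omega\,d\nu .
\]
Since $E(\omega\lambda uf_2)=0$, for every $c$ we have
\[
\{E(\omega uf_2)\}^2=[E\{\omega u(1-c\lambda)f_2\}]^2\le\|f_2\|^2\int\omega(1-c\lambda)^2\,d\nu .
\]
Thus $t_0\le t(\nu)$. By continuity, $t(\nu_\theta)=t_0$ for some $\theta\in[0,1]$. The function $\omega$ is largest at $F^{-1}(\eps)$, so
$s(\nu_\theta)=\int\omega\,d\nu_\theta-t_0\ge\int\omega\,d\nu-t_0\ge s_0$.
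Take $(s,t)=(s(\nu_\theta),t(\nu_\theta))$.
\end{proof}

Our extremal examples have $Y(z)=c_z(ar+lm)$. Here $a,l\ge0$ are given, $r$ and $m$ have mean zero and norm one, $r$ is orthogonal to $x$, and $m$ is linear in $x$. Then $A=a\zeta r$ and $L=l\zeta m$, where $\zeta=Zc_1/e-(1-Z)c_0/(1-e)$. We use two choices:
\begin{equation}\label{eq:choice}
\begin{array}{llll}
\text{(I)} & c_1=e,\ c_0=e-1, & \zeta=1, & h=l;\\[2pt]
\text{(II)} & c_1=c_0=\{e(1-e)\}^{1/2},\quad & \zeta=(Z-e)/\{e(1-e)\}^{1/2},\quad & h=0 .
\end{array}
\end{equation}
In both, $E(\zeta^2)=1$, so $\|A\|=a$ and $\|L\|=l$. Under (II), $Y(1)=Y(0)$.

\begin{lemma}\label{lem:att}
Let $(s,t)\in\CC$ with $t>0$, and let $a,l\ge0$. For either choice in \eqref{eq:choice}, there is a finitely supported distribution satisfying Assumption \ref{as} with $U=(1,x,Z,Zx)$ and
\[
D(A)=sa^2,\qquad D(L)=tl^2,\qquad D(W)=(a\sqrt s-l\sqrt t)^2 .
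\]
If $(s,t)$ arises from a two-point measure, we can take $J=2$.
\end{lemma}

\begin{proof}
The pair $(s,t)$ depends on $\nu$ only through the integral of $(\omega,\omega\lambda,\omega\lambda^2)$. The mean of a bounded random vector lies in the convex hull of its range, so we may assume that $\nu$ has finitely many atoms $\eta_1,\dots,\eta_n$. We have $n\ge2$ because $t>0$.

Let $M=s+t=\int\omega\,d\nu$. Draw $\eta$ with $\pr(\eta=\eta_j)=\omega(\eta_j)\nu\{\eta_j\}/M$, and let $S$ be an independent symmetric sign. With $c=E(\lambda)/E(\lambda^2)$, definition \eqref{eq:st} gives
\begin{equation}\label{eq:mom}
E(\omega^{-1})=\frac1M,\qquad E(c\lambda)=\|c\lambda\|^2=\frac sM,\qquad E(1-c\lambda)=\|1-c\lambda\|^2=\frac tM .
\end{equation}
Let $\varphi_1,\dots,\varphi_{n-1}$ be a basis of the functions $\varphi$ of $\eta$ with $E(\lambda\varphi)=0$. Set
\[
x=(\eta,S\varphi_1,\dots,S\varphi_{n-1})^\T,\qquad p=F(\eta),\qquad r=\sqrt{M/s}\;Sc\lambda,\qquad m=-\sqrt{M/t}\;S(1-c\lambda).
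\]
Then $\cov(x)$ is nonsingular, $r$ and $m$ have mean zero and norm one, and $r$ is orthogonal to $x$. Also, $m$ is linear in $x$ because $E\{\lambda(1-c\lambda)\}=0$.

Let $u=\sqrt M\,\zeta S/\omega$. By \eqref{eq:mom}, $E(\omega u^2)=1$. The vector $E(\omega\lambda uU)=\sqrt M\,E(\zeta S\lambda U)$ is zero: the entries for $1,\eta,Z,Z\eta$ vanish because $E(S)=0$, and the others because $E(\lambda\varphi_j)=0$. So $u$ is a test variable.

Consider the $n$-dimensional space $\mathcal V$ of variables $\zeta S\varphi(\eta)$, with $\varphi$ arbitrary. It includes the $n-1$ linearly independent variables $\lambda\zeta S\varphi_j$, each of the form $\lambda U^\T b$ since $\zeta$ is affine in $Z$. It also includes $u$, which is orthogonal to them under the weight $\omega$. These $n$ variables therefore span $\mathcal V$, and $D(f)=\{E(\omega uf)\}^2$ for all $f\in\mathcal V$. Finally, $A,L\in\mathcal V$, and \eqref{eq:mom} gives $E(\omega uA)=a\sqrt s$ and $E(\omega uL)=-l\sqrt t$.
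\end{proof}

Lemma \ref{lem:logit} finds the upper boundary of $\CC$ for the logistic model.

\begin{lemma}\label{lem:logit}
Let $F$ be logistic. Every $(s,t)\in\CC$ satisfies $0<s\le k$ and $t\le T(s)$. For $0<s<k$, the pair $(s,T(s))$ arises from a two-point measure.
\end{lemma}

\begin{proof}
View $\nu$ as a distribution of $p\in[\eps,1)$. Let
\[
M=\int\frac{1-p}{p}\,d\nu,\qquad Q=\int(1-p)\,d\nu,\qquad V=\int p(1-p)\,d\nu .
\]
Since $\lambda=p$, we have $s=Q^2/V$ and $t=M-s$, so $0<s\le M\le k$. Put $d=\delta-\eps M\ge0$. Then
\[
\int(p-\eps)\,d\nu=\delta-Q,\qquad \int\frac{p-\eps}{p}\,d\nu=d,\qquad \int p(p-\eps)\,d\nu=\delta(1-Q)-Q^2/s .
\]
If $d=0$, then $\nu$ is concentrated at $\eps$ and $(s,t)=(k,0)=(k,T(k))$. Suppose $d>0$. By the Cauchy--Schwarz inequality, $(\delta-Q)^2\le d\{\delta(1-Q)-Q^2/s\}$, that is,
\[
(1+d/s)Q^2-\delta(2-d)Q+\delta(\delta-d)\le0 .
\]
This quadratic in $Q$ must have a nonnegative discriminant, so $\delta(2-d)^2\ge4(1+d/s)(\delta-d)$. Cancel $4\delta$, divide by $d$, and use $\delta-d=\eps M$ to obtain $4\eps+\delta d\ge4\eps M/s$. Since $4\eps+\delta^2=(1+\eps)^2$, this is
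\[
M\le\frac{(1+\eps)^2s}{\eps(4+\delta s)}=s+T(s).
\]

Conversely, given $0<s<k$, let $w=(1+\eps)s/(4+\delta s)$, so that $0<w<\delta/(1+\eps)$. Let $\nu$ put mass $w/(\delta-\eps w)\in(0,1)$ at $p=\eps$ and the rest at $p=1/(1+w)>\eps$. Substitution gives
\[
M=\frac{(1+\eps)w}{\eps},\qquad Q=\frac{2w}{1+w},\qquad V=\frac{w(1+\eps-\delta w)}{(1+w)^2}.
\]
Hence $Q^2/V=4w/(1+\eps-\delta w)=s$ and $M=s+T(s)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main}--\ref{thm:link}}\label{sec:pf}

\subsection{Proof of Theorem \ref{thm:link}}

\noindent\underline{\textbf{Upper bounds.}}
If $D(A)=0$, then $\vr\le\vp\le\vn$. Otherwise, apply Lemma \ref{lem:red} with $f_1=A$, $f_2=L$ and $u=u_A$; an interacted $U$ contains $L$. We obtain $(s,t)\in\CC$ and $s_0\in(0,s]$ with $E(\omega uA)=a\sqrt{s_0}$ and $E(\omega uL)=\pm l\sqrt t$. By \eqref{eq:dual},
\begin{equation}\label{eq:key}
D(A)=s_0a^2,\qquad D(W)\ge(a\sqrt{s_0}-l\sqrt t)^2 .
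\end{equation}
Proposition \ref{prop:var} now gives
\[
\frac{\vr}{\vn}\le\frac{(1+s_0)a^2+h^2}{a^2+l^2+(a\sqrt{s_0}-l\sqrt t)^2}.
\]
By $h\le l$ and Lemma \ref{lem:alg}, the right side is at most $\Phi(s_0,t)\le\Phi(s,t)$. If $h=0$, it is at most $\Phi_0(s,t)$.

\medskip\noindent\underline{\textbf{Lower bounds.}}
Let $(s,t)\in\CC$. If $t>0$, use Lemma \ref{lem:att} with the maximizing $(a,l)$ from Lemma \ref{lem:alg}. Choice (I) gives $\vr/\vn=\Phi(s,t)$, and choice (II) gives $\vr/\vn=\Phi_0(s,t)$. If $t=0$, both functions equal one, which is the ratio when $\gamma_1=\gamma_0=0$.

\medskip\noindent\underline{\textbf{The dichotomy.}}
If $\lambda$ is constant on $\{F\ge\eps\}$, then $L$ has the form $\lambda U^\T b$. Thus $D(L)=0$, and $t=0$ throughout $\CC$. This is case (i).

Otherwise, some two-point $\nu$ has $t(\nu)>0$. As $s(\nu)>0$, both suprema exceed one. We always have $\vr\le(1+k)a^2+h^2\le\vp/\eps$. For $\theta<1$, the pair $(s,t)=(s(\nu_\theta),t(\nu_\theta))$ has $t>0$. Lemma \ref{lem:att} with choice (II) gives
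\[
\vr=(1+s)a^2,\qquad\vp=a^2+(a\sqrt s-l\sqrt t)^2 .
\]
With $l=a\sqrt{s/t}$, we get $\vr/\vp=1+s$, which tends to $1+k=1/\eps$ as $\theta\to1$. With $\theta$ fixed, $l=1$ and $a\to0$, we get $\vp/\vr\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\underline{\textbf{The last row.}}
Theorem \ref{thm:link}, Lemma \ref{lem:logit} and monotonicity in $t$ give the values $K_3$ and $K_4$. The maxima defining them occur in $(0,k)$, because $T$ vanishes at the endpoints and is positive in between. Lemmas \ref{lem:att} and \ref{lem:logit} then give attainment with $J=2$.

\medskip\noindent\underline{\textbf{The upper bound $K_1$.}}
We have $A=W/2+(A-L)/2$ and $\|A-L\|=\|W\|$. Hence $2\sqrt{D(A)}\le\sqrt{D(W)}+\sqrt k\,\|W\|$. With $\xi=\sqrt{D(W)}/\|W\|$ and $a^2+h^2\le\|W\|^2$, this gives
\begin{equation}\label{eq:K1}
\frac{\vr}{\vn}\le\frac{1+(\sqrt k+\xi)^2/4}{1+\xi^2}.
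\end{equation}
The right side is the Rayleigh quotient at $(1,\xi)$ of a symmetric matrix with trace $(5+k)/4$ and determinant $1/4$. Its maximum is $[5+k+\{(k+1)(k+9)\}^{1/2}]/8=K_1$, reached at $\xi^*=\sqrt k/(4K_1-1)\in(0,\sqrt k)$.

\medskip\noindent\underline{\textbf{The upper bound $K_2$.}}
Suppose that $H=0$ or that $U$ contains $(1,x)$. In either case $U$ contains $H$. Let $b=(1+\eps)/2$, and write
\[
A=bW+f_1+f_2,\qquad f_1=(\delta/2)A-bG,\qquad f_2=-bH .
\]
Let $\kappa=\delta/(1+\eps)$, so that $\kappa^2=\delta k/(4+\delta k)$. By Lemma \ref{lem:logit}, every $(s,t)\in\CC$ has $t\le T(s)\le\kappa^2(k-s)$. If $D(f_1+f_2)>0$, Lemma \ref{lem:red} with $u=u_{f_1+f_2}$ gives
\[
D(f_1+f_2)\le\left(\sqrt s\,\|f_1\|+\sqrt t\,\|f_2\|\right)^2\le\left(s+\frac{t}{\kappa^2}\right)\left(\|f_1\|^2+\kappa^2\|f_2\|^2\right).
\]
Since $s+t/\kappa^2\le k$ and $\kappa b=\delta/2$, in all cases
\[
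D(f_1+f_2)\le k\{\delta^2(a^2+h^2)/4+b^2g^2\}.
\]
Now use the convexity of $D$, with $\eps+\delta=1$, and the identities $b^2/\eps=K_2$ and $\delta^2/(4\eps)=K_2-1$:
\[
D(A)\le\frac{b^2D(W)}{\eps}+\frac{D(f_1+f_2)}{\delta}\le K_2\{D(W)+g^2\}+(K_2-1)(a^2+h^2).
\]
Adding $a^2+h^2$ yields $\vr\le K_2\vn$.

\medskip\noindent\underline{\textbf{Sharpness of $K_1$ and $K_2$.}}
Let $\eta$ equal $F^{-1}(\eps)$ or $F^{-1}(p_1)$ with probability $1/2$ each, where $\eps<p_1<1$. Let $S$ be an independent symmetric sign, and fix $\psi\in(0,\pi/2)$. Set $(r,m)=\sqrt2S(\cos\psi,-\sin\psi)$ at the first value of $\eta$ and $(r,m)=\sqrt2S(\sin\psi,\cos\psi)$ at the second. Take $x=(\eta,m)^\T$, $p=F(\eta)$ and $Y(z)=c_z(ar+lm)$.

Under choice (I), take $U=(1,\eta)$. Under choice (II), take $U=(1,x)$. Then $\Pi A=\Pi L=0$, by $E(S)=0$ in the first case and by $E(\zeta)=0$ in the second. As $p_1\to1$,
\[
D(A)\to ka^2\cos^2\psi,\qquad D(W)\to k(a\cos\psi-l\sin\psi)^2 .
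\]
Under (I), choose $a=\cos\psi$, $l=\sin\psi$ and $\sqrt k\cos2\psi=\xi^*$. The limits are $(\sqrt k+\xi^*)^2/4$ and $\xi^{*2}$, so $\vr/\vn$ tends to the maximum $K_1$ of \eqref{eq:K1}. Under (II), choose $\psi=\pi/4$. By Lemma \ref{lem:alg}, a suitable $(a,l)$ gives the limit $\Phi_0(k/2,k/2)=K_2$. This example belongs to all three cells with entry $K_2$.

\medskip\noindent\underline{\textbf{Expansions.}}
Those of $K_1$ and $K_2$ follow from their formulas. Uniformly in $s\in[0,k]$, we have $s=O(\delta)$, $T(s)=O(\delta^3)$ and $sT(s)=\{1+O(\delta^2)\}\,\delta s^2(k-s)/4$. Also,
\begin{equation}\label{eq:cubic}
\max_{0\le s\le k}\frac{\delta s^2(k-s)}{4}=\frac{\delta k^3}{27}=\frac{\delta^4}{27\eps^3}.
\end{equation}
At $t=T(s)$, we have $\Phi_0-1=st\{1+O(\delta)\}$ and $1-1/\Phi=\sqrt{st}+O(\delta^3)$. The expansions of $K_4$ and $K_3$ follow. \qed

\subsection{Proof of Theorem \ref{thm:ps}}

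(i) Suppose $D(L)>0$. Lemma \ref{lem:red} with $f_1=0$, $f_2=L$ and $u=u_L$ gives $D(L)=tl^2$ for some $(s,t)\in\CC$. By Lemma \ref{lem:logit}, $t\le T(s)=4K_2s/(4+\delta s)-s$. This function is largest at $s=4(\sqrt{K_2}-1)/\delta\in(0,k)$, where it equals $4(\sqrt{K_2}-1)^2/\delta=(1-\sqrt\eps)^4/(\eps\delta)$. Lemmas \ref{lem:att} and \ref{lem:logit} give equality.

(ii) The first claim is trivial if $D(A)=0$. Otherwise \eqref{eq:key} gives $\vr-\vp=D(A)-D(W)\le2al\sqrt{st}$. By Lemma \ref{lem:logit} and \eqref{eq:cubic}, $st\le\delta s^2(k-s)/4\le\delta^4/(27\eps^3)$. The second claim follows because $\vn=\vp+l^2$ when $\gamma_1=\gamma_0$.

(iii) The logistic hazard is not constant, so Theorem \ref{thm:link}(ii) applies. \qed

\section{Proofs of the remaining results}\label{sec:rest}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Let $\EN$ denote the sample average, let $\doteq$ denote equality up to $o_\pr(N^{-1/2})$, and put $\rho=R/p-1$. Given $\{x,Z,Y(1),Y(0)\}$, the variable $\rho$ has mean zero and variance $\omega$. The score for $\beta$ is $\rho\lambda U$, so
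$\hat\beta-\beta^*\doteq\{E(\omega\lambda^2UU^\T)\}^{-1}\EN(\rho\lambda U)$.
For a function $f$ of $(x,Z,Y)$, the expected gradient of $Rf/F(U^\T\beta)$ at $\beta^*$ is $-E(\omega\lambda fU)$. Hence
\begin{equation}\label{eq:lin}
\EN(Rf/\hat p)\doteq\EN\{f+\rho(f-\Pi f)\}.
\end{equation}

The estimator $\htn$ is a difference of weighted means whose normalizers converge to $e$ and $1-e$. Therefore $\htn-\tau\doteq\EN(RW/\hat p)$.

For $\htp$, let $\tilde x=(1,x^\T)^\T$. The fitted propensity score coefficients have influence function $\{e(1-e)E(\tilde x\tilde x^\T)\}^{-1}\tilde x(Z-e)$. The expected gradient of the centered weighted contrast with respect to them is $-E[\{(1-e)m_1+em_0\}\tilde x]$. The inner product of these two vectors is $-G$. Therefore $\htp-\tau\doteq\EN(RW/\hat p)-\EN(G)$.

For $\htr$, the fitted intercept in arm $z$ is the weighted mean of $Y-(x-\bar x)^\T\hat\gamma_z$ in that arm, where the fitted slope $\hat\gamma_z$ is consistent for $\gamma_z$. By \eqref{eq:lin}, the weighted mean of $x-\bar x$ is $O_\pr(N^{-1/2})$, so we may replace $\hat\gamma_z$ by $\gamma_z$. As $Y(z)-(x-\bar x)^\T\gamma_z=E\{Y(z)\}+r_z+\EN(m_z)$, we obtain $\htr-\tau\doteq\EN(RA/\hat p)+\EN(H)$.

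By \eqref{eq:lin}, the influence functions of $\htn$, $\htp$ and $\htr$ are
\[
W+\rho(W-\Pi W),\qquad A+H+\rho(W-\Pi W),\qquad A+H+\rho(A-\Pi A).
\]
The last two differ by $\rho(L-\Pi L)$. The conditional moments of $\rho$ give all four variances.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sub}]
Define $m_z^\sub$, $A^\sub$ and $H^\sub$ using the subvector in place of $x$. The derivation for $\htr$ above applies to the subvector without change, and gives $\vr^\sub=\|A^\sub\|^2+\|H^\sub\|^2+D(A^\sub)$.

Consider the outcomes $Y'(z)=Y(z)-m_z^\sub$ with the full covariate vector. They have $W'=A^\sub$, $A'=A$ and $H'=H-H^\sub$. Since $H^\sub$ is the projection of $H$ on the centered subvector, $\|H'\|^2=h^2-\|H^\sub\|^2$; in particular, equal slopes are preserved. Thus
\[
\vn'=\vr^\sub-\|H^\sub\|^2,\qquad\vr'=\vr-\|H^\sub\|^2 .
\]
Theorem \ref{thm:main} gives $\vr'\le K\vn'$, and $K\ge1$ completes the proof.
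\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By the triangle inequality, $\sqrt{D(A)}\le\sqrt{D(W)}+l\sqrt{t_*}$. Hence
\[
\vr\le a^2+l^2+\left\{l\sqrt{t_*}+\sqrt{D(W)}\right\}^2 .
\]
The last two terms are a quadratic form in $(l,\sqrt{D(W)})$ with trace $2+t_*$ and determinant one. Its larger eigenvalue is $(\sqrt{t_*}+\sqrt{t_*+4})^2/4\ge1$, which proves the bound.

Proposition \ref{prop:var} shows that (b) and (c) are equivalent and imply (a). Suppose that (c) fails. Choose slopes with $D(L)>0$, and let $B=\omega\lambda(L-\Pi L)$. This is a function $B(x,Z)$, bounded in absolute value by a constant multiple of the Euclidean length of $U$. The normal equations for $\Pi L$ state that $E(BU)=0$. Since $U$ contains $(1,x,Z,Zx)$, both $B(x,1)$ and $B(x,0)$ are orthogonal to $(1,x)$. For $c>0$, set
\[
Y(1)=m_1-ceB(x,1),\qquad Y(0)=m_0+c(1-e)B(x,0).
\]
These outcomes have the chosen slopes and $A=-cB$. Therefore
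\[
\vn-\vr=g^2+D(L)+2E\{\omega A(L-\Pi L)\}=g^2+D(L)-2cE\{\omega^2\lambda(L-\Pi L)^2\}.
\]
The last expectation is positive, so $\vr>\vn$ for large $c$, and (a) fails.

Finally, let $F$ be logistic and $U=(1,x,Z,Zx)$. Statement (c) says that $U$ contains $L/p$ for all slopes. This holds if $p$ depends only on $Z$. Conversely, suppose (c) holds, and let $\eta_z(x)$ be the affine index in arm $z$. Taking $\gamma_z$ to be the first coordinate vector shows that $\{x_1-E(x_1)\}[1+\exp\{-\eta_z(x)\}]$ equals an affine function of $x$ almost surely. If $x$ has a density, the two real analytic functions agree on a set of positive Lebesgue measure, and so agree on $\mathbb R^J$. Unless $\eta_z$ is constant, the first grows exponentially along some ray, which is impossible.
\end{proof}

\end{document}
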